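\documentclass{scrartcl}

\usepackage{amsmath,amssymb,amsthm,mathtools}
\usepackage{enumitem,booktabs}
\usepackage[T1]{fontenc}
\usepackage{algorithm,algpseudocode}
\usepackage{hyperref}

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}

\newcommand{\R}{\mathbb{R}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\renewcommand{\d}{\,\mathrm{d}}
\renewcommand{\i}{\mathrm{i}}
\newcommand{\e}{\mathrm{e}}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\inte}{int}
\DeclareMathOperator{\dist}{dist}

\title{Optimal Rates for Kernel Summation in High Dimensions}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}\noindent
Fast summation methods replace a long kernel sum by a short expansion.
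In high dimensions, subsampling converges with rate $1/2$, while rate $1$ is known for positive definite kernels.
We determine the best dimension-independent rate for every continuous radial kernel, among all linear and nonlinear methods.
It depends only on the domain to which the kernel extends holomorphically.
The Monte Carlo rate can be beaten on every compact range of distances exactly if the kernel is analytic, and every rate between $1/2$ and $1$ occurs.
The lower bounds are unconditional, and one algorithm that only evaluates the kernel attains every rate below the optimal one.
\end{abstract}

\section{Introduction}\label{sec:intro}

Density estimators, support vector machines and maximum mean discrepancies all rely on the sums
\begin{equation}\label{eq:sum}
s_m=\sum_{n=1}^N F(\|x_n-y_m\|)w_n,\qquad m=1,\ldots,M,
\end{equation}
with a real basis function $F$, sources $x_n\in\R^d$, targets $y_m\in\R^d$ and weights $w\in\R^N$.
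Their direct evaluation costs $\mathcal O(NMd)$ operations.
Multipole and Fourier methods \cite{GR,PSN} avoid the product $NM$, at a price that is exponential in $d$.

Methods for large $d$ compress the sources into $Q$ coefficients and evaluate the resulting expansion at the targets.
Fourier slicing \cite{H} is of this type.
It uses
\begin{equation}\label{eq:slicing}
F(\|x-y\|)\approx\frac1P\sum_{p=1}^P f(|\langle\xi_p,x-y\rangle|)
\end{equation}
with directions $\xi_p$ and a cosine polynomial $f$ with $K$ terms, so that $Q\le 2PK$.
Rux, Hertrich and Neumayer \cite{RHN} obtain $f$ from point values of $F$ by solving a regularized inverse problem.
Their method accepts any $F$, and their experiments range from the Gauss kernel to a bump function.
However, the constants in their error bounds depend on $d$, some of them exponentially.
This leaves open which kernels have short expansions in high dimensions, and how short these can be.

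Two benchmarks are known.
Keeping $Q$ random sources gives an error of order $Q^{-1/2}$ for every bounded kernel.
For positive definite kernels, a better selection gives $Q^{-1}$ up to lower order factors \cite{PT}.
We show that these are the end points of a continuous scale, and we locate every kernel on it.

\paragraph{Contribution and Outline}
Our main result is Theorem~\ref{thm:main}.
For each range of distances, it provides convex sets $U_r\subset\CC$ that do not depend on the kernel.
Unless $F$ is an even polynomial, the best rate $Q^{-r}$ of any method is given by the supremum of all $r$ such that $F(\sqrt{\cdot})$ extends holomorphically to $U_r$.
If all compact ranges of positive distances are admitted, the $U_r$ are sectors and the optimal rate is
\begin{equation}\label{eq:intro}
r=R(\theta(F)).
\end{equation}
Here, $\theta(F)\in[0,\pi/4]$ is the largest angle such that $F$ extends holomorphically to $|\arg s|<\theta(F)$, and $R$ is a universal increasing bijection from $[0,\pi/4]$ onto $[1/2,1]$.
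We characterize $R$ by an extremal problem for complex Gaussians and bound it from both sides, but we have no closed form for it.

Section~\ref{sec:background} reviews earlier work and defines the rates.
The sets $U_r$ are constructed in Section~\ref{sec:domains}.
Sections~\ref{sec:upper} and~\ref{sec:lower} contain the upper and lower bounds.
We combine them in Section~\ref{sec:rates}, where we also return to slicing, and conclude in Section~\ref{sec:concl}.

\section{Background}\label{sec:background}

We discuss related results in Section~\ref{sec:related} and specify the competing methods in Section~\ref{sec:errors}.

\subsection{Related Literature}\label{sec:related}

\paragraph{Slicing}
Random Fourier features \cite{RR} and slicing \cite{H,HJQ} have dimension-independent variance for positive definite kernels.
For slicing, this extends to Riesz kernels and the thin plate spline \cite{HJQ}.
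The quasi-Monte Carlo directions of \cite{HJQ} improve the rate in fixed dimension, with a gain that fades as $d$ grows.
In \cite{RHN}, the error for general $F$ is split into a forward error and a variance term, and both are estimated for fixed $d$.

\paragraph{Coresets and Lower Bounds}
The closest result to ours is due to Phillips and Tai \cite{PT}.
For Lipschitz, decaying, positive definite kernels, they find $\mathcal O(\eps^{-1}\sqrt{d\log(1/\eps)})$ sources that reproduce all sums up to $\eps$, and they prove a nearly matching lower bound.
Karnin and Liberty \cite{KL} obtain rate $1$ for power series that converge fast enough on the data.
See \cite{CKW,DM,W} for related algorithms.
Our Algorithm~\ref{alg} is the halving scheme from this line of work, and only its analysis for general $F$ is new.
For the kernels $|\langle x,y\rangle|^p$ with $p$ not an even integer, Li, Wang and Woodruff \cite{LWW} used eigenvalues on the hypercube to show that about $\eps^{-2}$ bits are necessary.
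Alman, Chu, Schild and Song \cite{ACSS} classify kernels by the running time at very high precision, assuming the strong exponential time hypothesis.
We are not aware of an earlier classification by rates, nor of a kernel whose dimension-independent rate was known to lie strictly between $1/2$ and $1$.

\paragraph{Analyticity}
By Schoenberg's theorem \cite{S}, a radial kernel that is positive definite in all dimensions is a mixture of Gaussians, so that $\theta(F)=\pi/4$.
Our lower bound extends this implication from positivity to bounds in Schatten norms.
Such bounds are known to force finitely many derivatives on radial Schur multipliers \cite{PRS}.
Beurling \cite{B} proved that a continuous function is analytic if its $k$th differences are uniformly $\mathcal O(\gamma^k)$ for some $\gamma<2$.
Together with the hypercube eigenvalues, this would give the qualitative statement that rates above $1/2$ require analyticity, but not the exact domain.
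To find the latter, we combine Kato's construction of resolvents \cite{K} with the Cauchy--Green formula, used as in Dyn'kin's functional calculus \cite{D}.

\subsection{Errors and Rates}\label{sec:errors}

Throughout, we set $G(u)\coloneqq F(\sqrt u)$.
For an interval $I\subseteq[0,\infty)$, an \emph{$I$-configuration} consists of a dimension $d$ and points $x_1,\ldots,x_N,y_1,\ldots,y_M\in\R^d$, not necessarily distinct, with $\|x_n-y_m\|^2\in I$ for all $n,m$.
Its \emph{size} is $\ell\coloneqq d+\log(NM)$.
The normalization in \cite{RHN} corresponds to $I=[0,1]$.
With $A=A[G]\coloneqq[G(\|x_n-y_m\|^2)]_{m,n}$, the sums \eqref{eq:sum} read $s=Aw$.
For a budget $Q\in\mathbb N$, we consider the errors
\begin{align*}
e_Q^{\mathrm{lin}}&\coloneqq\min_{\operatorname{rank}\tilde A<Q}\ \max_{\|w\|_2\le N^{-1/2}}M^{-1/2}\|Aw-\tilde Aw\|_2=\frac{\sigma_Q(A)}{\sqrt{NM}},\\
e_Q^{\mathrm{sp}}&\coloneqq\sup_{\|w\|_1\le1}\ \min_{|\operatorname{supp}\hat w|\le Q}\|Aw-A\hat w\|_\infty,\\
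e_Q^{\mathrm{bit}}&\coloneqq\inf_{Z\subset\R^M,\,|Z|\le2^Q}\ \sup_{\|w\|_1\le1}\ \min_{z\in Z}\|Aw-z\|_\infty,
\end{align*}
where $\sigma_Q$ is the $Q$th largest singular value.
The first error covers all linear methods, such as slicing, random features and Nystr\"om approximations.
The second one covers weighted subsets of the sources.
The third one covers every procedure that encodes $w$ into $Q$ bits and decodes the sums from them.
In each case, the method may be adapted to all sources and targets.

We say that the rate $r$ is \emph{attained on $I$} for one of these errors if there is a constant $C$ with
\begin{equation}\label{eq:rate}
e_Q\le C\ell^{C}Q^{-r}\qquad\text{for all $Q$ and all $I$-configurations.}
\end{equation}
Thus, any polynomial dependence on $d$ and $\log(NM)$ is allowed.
For an open interval $J\subseteq(0,\infty)$, let $r^{\mathrm{lin}}(F,J)$, $r^{\mathrm{sp}}(F,J)$ and $r^{\mathrm{bit}}(F,J)$ be the suprema of the rates that are attained on every compact interval $I\subset J$.
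The errors are linked by standard volume arguments, see \cite{CS}.

\begin{lemma}\label{lem:compare}
Let $|G|\le L$ on $I$ and $Q'\ge Q\log_2(5NQ^2)$. Then
\begin{equation}
e_Q^{\mathrm{lin}}\le4e_Q^{\mathrm{bit}}\qquad\text{and}\qquad e_{Q'}^{\mathrm{bit}}\le e_Q^{\mathrm{sp}}+LQ^{-2}.
\end{equation}
Hence, a rate $r$ for $e^{\mathrm{sp}}$ gives every rate below $\min\{r,2\}$ for $e^{\mathrm{bit}}$, and a rate for $e^{\mathrm{bit}}$ gives the same rate for $e^{\mathrm{lin}}$.
\end{lemma}
\begin{proof}
Assume $e_Q^{\mathrm{lin}}>0$.
Draw $w$ uniformly from the ball of radius $N^{-1/2}$ in the span of the first $Q$ right singular vectors.
Then $\|w\|_1\le1$, and $M^{-1/2}Aw$ is uniformly distributed in a $Q$-dimensional ellipsoid with semi-axes at least $e_Q^{\mathrm{lin}}$.
A union of $2^Q$ Euclidean balls of radius $e_Q^{\mathrm{lin}}/4$ contains this vector with probability at most $2^{-Q}$.
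This proves the first inequality.

Since $e_Q^{\mathrm{sp}}\le L$, the best approximations $A\hat w$ have maximum norm at most $2L$.
They lie in at most $N^Q$ subspaces of dimension at most $Q$.
In each of them, the ball of radius $2L$ has an $LQ^{-2}$-net with at most $(1+4Q^2)^Q$ points.
This proves the second inequality.
\end{proof}

The first part of the proof shows that our lower bounds also apply to randomized encoders and to the root mean square error over the targets.

\subsection{Notations}

The Schatten norm is $\|A\|_{S_p}=(\sum_j\sigma_j(A)^p)^{1/p}$.
It equals the maximum of $|\sum_{m,n}A_{mn}B_{mn}|$ over $\|B\|_{S_{p'}}\le1$, where $1/p+1/p'=1$, and it is multiplicative under Kronecker products.
By $D_a$ we denote the diagonal matrix with diagonal $a$.
A real random variable $X$ is \emph{$v$-subgaussian} if $\E\e^{tX}\le\e^{vt^2/2}$ for all $t\in\R$.
In this case, $\E X=0$ and $\E X^2\le v$.
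We write $\bar\partial=\partial/\partial\bar\lambda$ for the Cauchy--Riemann operator.
All intervals have positive length, and the constant $C$ may change from line to line.

\section{The Critical Domains}\label{sec:domains}

We measure the decay of singular values uniformly over all data sets and dimensions.
For $r\in[1/2,1]$, a complex matrix $A$ and a complex-valued function $G$, let
\begin{equation}
\|A\|_{[r]}\coloneqq\max_{\|a\|_2=\|b\|_2=1}\|D_aAD_b\|_{S_{1/r}},\qquad \|G\|_{r,I}\coloneqq\sup\|A[G]\|_{[r]},
\end{equation}
where the supremum runs over all $I$-configurations.

\begin{lemma}\label{lem:norm}
Let $I\subset(0,\infty)$ be a compact interval and $G\in C(I)$.
\begin{enumerate}[itemsep=0pt]
\item[(i)] The norm $\|G\|_{r,I}$ is the supremum of $\|A[G]\|_{S_{1/r}}/\sqrt{NM}$ over all $I$-configurations.
\item[(ii)] We have $\|G\|_{1/2,I}=\max_I|G|$, and $r\mapsto\log\|G\|_{r,I}$ is nondecreasing and convex.
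\item[(iii)] We have $\|\e^{-t\,\cdot}\|_{r,I}\le1$ for $t\ge0$, and $\|\e^{\lambda\,\cdot}\|_{r,I}\le\e^{C_I|\lambda|}$ for $\lambda\in\CC$.
\end{enumerate}
\end{lemma}
\begin{proof}
Rational weights $|a_m|^2$ and $|b_n|^2$ can be realized by repeating points, which gives (i) by continuity.
Part (ii) follows from H\"older's inequality, since $S_2$ is the Frobenius norm.
If $A=[\langle u_m,v_n\rangle]_{m,n}$, then $D_aAD_b$ is a product of two matrices with Frobenius norms at most $\max\|u_m\|$ and $\max\|v_n\|$.
Thus, $\|A\|_{[1]}\le\max\|u_m\|\max\|v_n\|$.
The Gauss kernel has such a representation with unit vectors.
After a translation, all points of an $I$-configuration have norm at most $2\sqrt{\max I}$, and
\[
\|x-y\|^{2k}=\bigl\langle(x,\|x\|^2,1)^{\otimes k},(-2y,1,\|y\|^2)^{\otimes k}\bigr\rangle.
\]
Hence, the function $u\mapsto u^k$ has norm at most $C_I^k$, and (iii) follows from the exponential series.
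\end{proof}

The critical domains record how fast the norms of the complex Gaussians $\e^{\lambda\|x-y\|^2}$ grow.
For $\lambda\in\CC$, set
\begin{equation}\label{eq:omega}
\begin{aligned}
h_{r,I}(\lambda)&\coloneqq\sup_{t>0}\frac1t\log\|\e^{t\lambda\,\cdot}\|_{r,I},\\
\Omega_r(I)&\coloneqq\{z\in\CC:\re(\lambda z)\le h_{r,I}(\lambda)\text{ for all }\lambda\in\CC\}.
\end{aligned}
\end{equation}

\begin{proposition}\label{prop:domains}
Let $I\subset(0,\infty)$ be a compact interval.
\begin{enumerate}[itemsep=0pt]
\item[(i)] The set $\Omega_r(I)$ is compact, convex and symmetric about the real axis, and $h_{r,I}(\lambda)=\max_{z\in\Omega_r(I)}\re(\lambda z)$.
It increases with $r$ and $I$, and $\Omega_r(tI)=t\Omega_r(I)$ for $t>0$.
\item[(ii)] We have $\Omega_{1/2}(I)=I$ and $\Omega_{(1-t)/2+tr}(I)\subseteq(1-t)I+t\Omega_r(I)$ for $t\in[0,1]$.
\item[(iii)] For $r>1/2$, the open interval $\inte I$ lies in the interior of $\Omega_r(I)\subset\CC$.
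\end{enumerate}
\end{proposition}
We prove this in Appendix~\ref{app:domains}.
For an open interval $J\subseteq(0,\infty)$ and $r\in(1/2,1]$, the \emph{critical domain} is
\begin{equation}\label{eq:U}
U_r(J)\coloneqq\bigcup_{I\subset J\text{ compact}}\inte\Omega_r(I).
\end{equation}
It is open, convex and contains $J$.
A proper convex combination of a point in $U_r(J)$ and a point in its closure lies in $U_r(J)$.
Therefore, part (ii) gives
\begin{equation}\label{eq:nested}
\Omega_{r'}(I)\subset U_r(J)\qquad\text{for compact }I\subset J\text{ and }1/2\le r'<r.
\end{equation}

For $J=(0,\infty)$, a single function describes all critical domains.
Let $g_\alpha(u)\coloneqq\exp(-\e^{\i\alpha}u)$ and define for $\theta\in[0,\pi/4]$
\begin{equation}\label{eq:R}
R(\theta)\coloneqq\max\bigl\{r\in[\tfrac12,1]:\|g_{\pi/2-2\theta}\|_{r,I}\le1\text{ for all compact }I\subset(0,\infty)\bigr\}.
\end{equation}

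\begin{proposition}\label{prop:sectors}
The following statements hold.
\begin{enumerate}[itemsep=0pt]
\item[(i)] For $r\in(1/2,1]$, there is $\beta_r\in(0,\pi/2]$ with $U_r((0,\infty))=\{z\ne0:|\arg z|<\beta_r\}$.
Moreover, $\beta_r\le2\theta$ if and only if $r\le R(\theta)$.
\item[(ii)] The function $R$ is a concave, continuous and increasing bijection from $[0,\pi/4]$ onto $[1/2,1]$.
\item[(iii)] We have $R(\theta)\ge(1+\sin2\theta)/2$. Further, $p=1/R(\theta)$ satisfies
\begin{equation}\label{eq:twopoint}
|1+g_{\pi/2-2\theta}(t)|^p+|1-g_{\pi/2-2\theta}(t)|^p\le2^p\qquad\text{for all }t>0.
\end{equation}
\end{enumerate}
\end{proposition}
The proof can be found in Appendix~\ref{app:sectors}.
For $\theta=\pi/8$, $t=0.6$ and $p=1.1$, the left side of \eqref{eq:twopoint} exceeds $1.003\cdot2^p$.
Consequently, $0.85<R(\pi/8)<0.91$.

\section{Upper Bounds}\label{sec:upper}

We first pass from holomorphy to singular values, and then from singular values to a summation method.

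\begin{proposition}\label{prop:cauchy}
Let $I\subset(0,\infty)$ be a compact interval. For $z\notin\Omega_r(I)$, we have
\begin{equation}\label{eq:resolvent}
\|(z-\cdot)^{-1}\|_{r,I}\le\dist(z,\Omega_r(I))^{-1}.
\end{equation}
If $G$ is holomorphic near $\Omega_r(I)$, then $\|G\|_{r,I}<\infty$.
\end{proposition}
\begin{proof}
By convexity, there is $\zeta$ with $|\zeta|=1$ and $\re(\zeta z)-h_{r,I}(\zeta)=\dist(z,\Omega_r(I))$.
Now \eqref{eq:resolvent} follows from \eqref{eq:omega} and
\[
\frac1{z-u}=\zeta\int_0^\infty\e^{-t\zeta z}\e^{t\zeta u}\d t,\qquad u\in I.
\]
For the second claim, apply Cauchy's formula on the boundary of a small convex neighborhood of $\Omega_r(I)$.
\end{proof}

The summation method rests on two known facts.
\begin{enumerate}[itemsep=0pt]
\item[(F1)] Every real matrix can be written as $A_{mn}=\langle u_m,v_n\rangle$ with $\|v_n\|\le1$ and $\|u_m\|\le\|A\|_{[1]}$, see \cite{LSS}.
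Such vectors are found by a semidefinite program.
\item[(F2)] For vectors $v_i$ of norm at most one, the Gram--Schmidt walk \cite{BDGL} draws signs $\epsilon_i$ in polynomial time such that $\langle u,\sum_i\epsilon_iv_i\rangle$ is $40\|u\|^2$-subgaussian for every $u$.
\end{enumerate}
Fact (F1) remains true for infinitely many rows $a^\top$ if $\|A\|_{[1]}$ is replaced by the supremum $\gamma$ over all finite sets of rows.
Indeed, a factorization amounts to a positive semidefinite matrix $\Gamma$ with diagonal at most one and $aa^\top\preceq\gamma^2\Gamma$ for all rows.
These are closed conditions on a compact set.

\begin{algorithm}[t]
\caption{Source Selection by Halving}\label{alg}
\textbf{Input}: $F$, sources $x_n$, weights with $\|w\|_1=1$, target set $Y$, a power of two $Q$.
\begin{algorithmic}[1]
\State Set $k=Q^2$ and draw $n_1,\ldots,n_k$ independently with probabilities $|w_n|$.
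\While{$k>Q$}
\State Factorize $\operatorname{sgn}(w_{n_i})F(\|x_{n_i}-y\|)=\langle u_y,v_i\rangle$ for $y\in Y$ and $i\le k$ by (F1).
\State Draw signs $\epsilon_i$ for the vectors $(v_{2i-1}-v_{2i})/2$, $i\le k/2$, by (F2).
\State Keep $n_{2i-1}$ if $\epsilon_i=1$ and $n_{2i}$ otherwise. Relabel and halve $k$.
\EndWhile
\State Return $\hat w$ with $\hat w_n=\operatorname{sgn}(w_n)\,|\{i:n_i=n\}|/Q$.
\end{algorithmic}
\end{algorithm}

\begin{proposition}\label{prop:halving}
Let $r\in[1/2,1]$, and assume that $\|A[G]\|_{[r]}\le L$ for the given sources and every finite set of targets from $Y\subseteq\R^d$.
Then Algorithm~\ref{alg} returns $\hat w$ with at most $Q$ nonzero entries such that
\begin{equation}\label{eq:err}
\sum_{n=1}^N F(\|x_n-y\|)(\hat w_n-w_n)
\end{equation}
is $161L^2Q^{-2r}$-subgaussian for every $y\in Y$.
In particular, $e_Q^{\mathrm{sp}}\le18L\sqrt{\log(2M)}\,Q^{-r}$ for any $M$ targets from $Y$.
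\end{proposition}
\begin{proof}
Fix $y$ and follow the average of the $k$ numbers in line~3.
They are bounded by $L$.
By Hoeffding's lemma, the error after line~1 is $L^2Q^{-2}$-subgaussian.
Selecting and repeating columns or changing their signs does not increase $\|\cdot\|_{[r]}$.
The matrix in line~3 has rank at most $k$, so H\"older's inequality and (F1) give $\|u_y\|\le k^{1-r}L$.
One pass through the loop changes the average by
\[
\frac2k\Bigl\langle u_y,\sum_{i\le k/2}\epsilon_i\frac{v_{2i-1}-v_{2i}}2\Bigr\rangle.
\]
Conditionally on the past, this is $160L^2k^{-2r}$-subgaussian.
The parameters add up over $k=2Q,4Q,\ldots$ to at most $160L^2Q^{-2r}$.
Finally, the expected maximum modulus of $M$ variables that are $v$-subgaussian is at most $\sqrt{2v\log(2M)}$.
\end{proof}

The algorithm needs neither $r$ nor the holomorphic extension.
To make it fast, we run it on a sample of the targets.

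\begin{corollary}\label{cor:time}
Let $\|A[G]\|_{[r]}\le L$.
An approximation $\hat s$ of \eqref{eq:sum} with
\[
\E\,M^{-1}\|\hat s-s\|_2^2\le CL^2\|w\|_1^2Q^{-2r}
\]
can be computed with $\mathcal O(N+dMQ)+\ell\,Q^{\mathcal O(1)}$ operations and evaluations of $F$, where $C$ is an absolute constant.
\end{corollary}
\begin{proof}
We may assume that $\|w\|_1=1$ and that $Q$ is a power of two.
Let $Y$ consist of $Q^8$ independent uniform samples from the targets.
Solve the semidefinite programs up to a factor of two, and return $\hat s=A\hat w$.
Let $w^0$ be the weight vector after line~1, whose mean square error is at most $L^2Q^{-2}$.
Let $H$ and $\hat H$ be the Gram matrices of the at most $Q^2$ columns in its support, averaged over all targets and over $Y$, respectively.
Then $\E\|H-\hat H\|_{S_2}\le L^2Q^{-2}$.
The vector $\delta=\hat w-w^0$ has $\|\delta\|_2\le2$, so that
\[
M^{-1}\|A\delta\|_2^2=\delta^\top H\delta\le\delta^\top\hat H\delta+4\|H-\hat H\|_{S_2}.
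\]
The previous proof shows that $\E\,\delta^\top\hat H\delta\le CL^2Q^{-2r}$.
\end{proof}

\section{Lower Bounds}\label{sec:lower}

The central step of the paper is the following converse of Proposition~\ref{prop:cauchy}.
It tolerates the polynomial factor in \eqref{eq:rate}.

\begin{theorem}\label{thm:converse}
Let $I\subset(0,\infty)$ be a compact interval, $r\in(1/2,1]$ and $G\in C(I)$.
Assume that there are $L,c\ge0$ with
\begin{equation}\label{eq:hyp}
\|A[G]\|_{S_{1/r}}\le L\ell^c\sqrt{NM}\qquad\text{for all $I$-configurations.}
\end{equation}
Then $G|_{\inte I}$ extends holomorphically to $\inte\Omega_r(I)$.
On each compact subset, the extension is bounded by $CL$, where $C$ depends only on $I$, $r$, $c$ and the subset.
\end{theorem}

The idea is to take configurations on which complex Gaussians have large norm, and to test $G$ on their Cartesian powers.
This yields an approximate solution $\Phi$ of $\lambda\Phi-\Phi'=G$ that is almost holomorphic in $\lambda$.
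A contour integral in $\lambda$ then produces the extension.

\begin{proof}
Fix $u_0\in\inte I$ and $\eps\in(0,1/4)$, and let $p=1/r$.
We move $u_0$ to the origin by setting
\[
I_0=I-u_0,\quad \Omega_0=\Omega_r(I)-u_0,\quad G_0=G(u_0+\cdot),\quad h(\lambda)=\max_{z\in\Omega_0}\re(\lambda z).
\]
By Proposition~\ref{prop:domains}, the function $h$ is continuous and positive on the unit circle.
Constants $C$ in this proof depend only on $I$, $r$, $c$, $u_0$ and $\eps$.

\emph{Step 1: Test measures.}
For $t\ge0$, let $\mathcal M_t$ be the set of all measures
\[
\mu=\frac1{\sqrt{NM}}\sum_{m,n}B_{mn}\,\delta_{\|x_n-y_m\|^2-tu_0},\qquad\|B\|_{S_{p'}}\le1,
\]
where the points form a $tI$-configuration.
These measures are supported in $tI_0$, and $\delta_v\in\mathcal M_t$ for all $v\in tI_0$.
In the Cartesian product of two configurations, both the squared distances and the sizes $\ell$ add up.
Taking the Kronecker product of the matrices $B$, we get $\mathcal M_s*\mathcal M_t\subseteq\mathcal M_{s+t}$.
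In particular, convolution with $\delta_0$ shows that $\mathcal M_t$ increases with $t$.

Write $\hat\mu(\zeta)=\int\e^{\zeta v}\d\mu(v)$.
By Lemma~\ref{lem:norm}(i) and duality,
\[
h(\zeta)=\sup_{t>0}\ \sup_{\mu\in\mathcal M_t}\frac1t\log|\hat\mu(\zeta)|.
\]
By compactness, the unit circle is therefore covered by finitely many open arcs, together with measures $\mu_j\in\mathcal M_{t_j}$ such that $\log|\hat\mu_j|>(1-\eps/2)t_jh$ on the $j$th arc.
Choose $t_*$ so large that $(1-\eps/2)t_j\lfloor t_*/t_j\rfloor\ge(1-\eps)t_*$ for all $j$, and replace $\mu_j$ by its $\lfloor t_*/t_j\rfloor$th convolution power.
Then $\mu_j\in\mathcal M_{t_*}$ and $\log|\hat\mu_j|>(1-\eps)t_*h$ on the $j$th arc.
With a smooth partition of unity $(\psi_j)$ subordinate to the arcs, set $b_j=\psi_j/\hat\mu_j$ and $\nu_\zeta=\sum_jb_j(\zeta)\mu_j$.
For $|\zeta|=1$, we obtain
\begin{equation}\label{eq:nu}
\hat\nu_\zeta(\zeta)=1\qquad\text{and}\qquad\sum_j|b_j(\zeta)|\le\e^{-(1-\eps)t_*h(\zeta)}.
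\end{equation}

\emph{Step 2: Two convolution operators.}
For $\lambda=\rho\zeta$ with $\rho\ge t_*$ and $|\zeta|=1$, define
\begin{equation}\label{eq:TV}
\begin{aligned}
T_\lambda g(u)&=\int g(u+v/\rho)\d\nu_\zeta(v),\\
V_\lambda g(u)&=\int\!\!\int_0^{v/\rho}\e^{\zeta v-\lambda y}g(u+y)\d y\d\nu_\zeta(v).
\end{aligned}
\end{equation}
The operator $V_\lambda$ integrates $g(u+\cdot)$ against a measure on $(t_*/\rho)I_0$ with total variation at most $C/\rho$.
The measures $\nu_\zeta$ are supported on a fixed finite set and depend smoothly on $\zeta$.
Differentiating \eqref{eq:TV} thus shows that $\bar\partial V_\lambda$ is also given by a measure on $(t_*/\rho)I_0$, with total variation at most $C$.

On smooth functions, all these operators commute with each other and with $\partial_u$.
We drop the index $\lambda$.
Integration by parts and \eqref{eq:nu} give $(\lambda-\partial_u)V=1-T$.
Applying $\bar\partial$ and then $V$ to this identity, we find $V\bar\partial T=-(1-T)\bar\partial V$.
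Hence, $W_k\coloneqq V\sum_{i=0}^{k-1}T^i$ satisfies
\begin{equation}\label{eq:W}
\begin{aligned}
(\lambda-\partial_u)W_k&=1-T^k,\\
\bar\partial W_k&=(\bar\partial V)\Bigl(\sum_{i=0}^{k-1}T^i-(1-T)\sum_{i=1}^{k-1}iT^{i-1}\Bigr)=k(\bar\partial V)T^{k-1}.
\end{aligned}
\end{equation}

Let $kt_*\le\rho$ and $u\in(1-kt_*/\rho)I_0$.
Then $\delta_{\rho u}*\mu_{j_1}*\cdots*\mu_{j_k}$ belongs to $\mathcal M_\rho$ and stems from a configuration of size at most $C(k+1)$.
Scaling its points by $\rho^{-1/2}$ gives an $I$-configuration.
Expanding $T^k$ and using \eqref{eq:hyp} and \eqref{eq:nu}, we conclude that
\begin{equation}\label{eq:key}
|T^kG_0(u)|\le CL(k+1)^c\,\e^{-(1-\eps)kt_*h(\zeta)}.
\end{equation}
Now extend $G_0$ continuously to $\R$, and let $g=\int G_0(\cdot+v)\varphi(v)\d v$ for a smooth probability density $\varphi$ supported in $\frac\eps2I_0$.
If $kt_*/\rho\le1-\eps$, then \eqref{eq:key} holds for $g$ on $(1-\frac\eps2-kt_*/\rho)I_0$.
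It holds there for $g'$ as well, with the additional factor $\|\varphi'\|_{L^1}$.

\emph{Step 3: An approximate resolvent.}
Let $\chi\colon\R\to[0,1]$ be smooth with $\chi=0$ on $(-\infty,0]$ and $\chi=1$ on $[1,\infty)$.
With $\tau=(1-\eps)|\lambda|/t_*$, set
\[
\Phi(\lambda,u)=\sum_{i\ge0}\chi(\tau-i-1)\,V_\lambda T_\lambda^ig(u).
\]
This function vanishes for $\tau\le1$ and is smooth on $\CC\times\R$.
If $k+1\le\tau\le k+2$ with $k\ge0$, then $\Phi=(1-\chi_*)W_kg+\chi_*W_{k+1}g$, where $\chi_*=\chi(\tau-k-1)$.
By \eqref{eq:W},
\begin{align*}
g-(\lambda-\partial_u)\Phi&=(1-\chi_*)T^kg+\chi_*T^{k+1}g,\\
\bar\partial\Phi&=(\bar\partial\chi_*)VT^kg+(1-\chi_*)k(\bar\partial V)T^{k-1}g+\chi_*(k+1)(\bar\partial V)T^kg.
\end{align*}
Each term here and in the definition of $\Phi$ contains at most $k+1\le\tau$ operators, and each operator shifts the argument by an element of $(t_*/\rho)I_0$.
Thus, the estimate \eqref{eq:key} for $g$ and $g'$ applies whenever $u\in\frac\eps2I_0$.
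Since $k-1\ge\tau-3$, we get for these $u$ and all $\lambda$ that
\begin{equation}\label{eq:small}
|g-(\lambda-\partial_u)\Phi|+|\bar\partial\Phi|\le CL(1+|\lambda|)^{c+1}\e^{-(1-\eps)^2h(\lambda)}.
\end{equation}
The right side of \eqref{eq:key} is summable in $k$, so that also $|\partial_u\Phi|\le CL\|\varphi'\|_{L^1}/|\lambda|$.
Together with \eqref{eq:small}, this gives
\begin{equation}\label{eq:limit}
\lambda\Phi(\lambda,u)\to g(u)\qquad\text{as }|\lambda|\to\infty.
\end{equation}

\emph{Step 4: The extension.}
For $u\in\frac\eps2I_0$, consider the entire functions of $z$ given by
\[
E_\rho(z,u)=\frac1{2\pi\i}\oint_{|\lambda|=\rho}\e^{\lambda z}\Phi(\lambda,u)\d\lambda=\frac1\pi\int_{|\lambda|\le\rho}\e^{\lambda z}\,\bar\partial\Phi(\lambda,u)\d^2\lambda.
\]
The second equality is Green's formula.
If $z\in(1-\eps)^3\Omega_0$, then $|\e^{\lambda z}|\le\e^{(1-\eps)^3h(\lambda)}$.
By \eqref{eq:small}, the functions $E_\rho(\cdot,0)$ converge uniformly on $(1-\eps)^3\Omega_0$ as $\rho\to\infty$.
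The limit $E$ is holomorphic in the interior and satisfies $|E|\le CL$, with $C$ independent of $\varphi$.

Next, let $z\in\frac\eps2I_0\subset(1-\eps)^3\Omega_0$.
Differentiating $t\mapsto E_\rho(t,z-t)$ and using $\oint\e^{\lambda t}\d\lambda=0$, we obtain
\[
E_\rho(z,0)-E_\rho(0,z)=\frac1{2\pi\i}\int_0^z\oint_{|\lambda|=\rho}\e^{\lambda t}\bigl((\lambda-\partial_u)\Phi(\lambda,z-t)-g(z-t)\bigr)\d\lambda\d t.
\]
This tends to zero by \eqref{eq:small}, while $E_\rho(0,z)\to g(z)$ by \eqref{eq:limit}.
Hence, $E=g$ on $\frac\eps2I_0$.

Finally, let the support of $\varphi$ shrink to the origin.
By Montel's theorem, there is a holomorphic function on the interior of $(1-\e^{0}\eps)^3\Omega_0$ that is bounded by $CL$ and agrees with $G_0$ on $\frac\eps2I_0$.
Since $u_0$ was arbitrary, $G$ is real analytic on $\inte I$.
By the identity theorem, the extensions for different $\eps$ agree with each other and with $G_0$ on their common domains.
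Letting $\eps\to0$ finishes the proof.
\end{proof}

It remains to exclude rates above one.
As in \cite{LWW}, we use the hypercube.

\begin{proposition}\label{prop:one}
Let $I\subset(0,\infty)$ be a compact interval and $G\in C(I)$.
If a rate $r>1$ is attained on $I$ for $e^{\mathrm{lin}}$, then $G$ is a polynomial on $I$.
\end{proposition}
\begin{proof}
Summing the singular values gives \eqref{eq:hyp} for $S_1$, so $G$ is smooth on $\inte I$.
Let $[u-\delta,u+\delta]\subset\inte I$.
As sources and targets, take two copies of $\sqrt{2\delta/d}\,\{0,1\}^d$ that are separated by $\sqrt{u-\delta}$ in an additional coordinate.
The Walsh functions diagonalize $2^{-d}A[G]$.
The $\binom dk$ Walsh functions of degree $k$ have the eigenvalue
\[
\E\Bigl[(-1)^{b_1+\cdots+b_k}G\Bigl(u-\delta+\frac{2\delta}d\sum_{i=1}^db_i\Bigr)\Bigr]=\Bigl(-\frac\delta d\Bigr)^k\bigl(G^{(k)}(u)+o(1)\bigr),\qquad d\to\infty,
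\]
where $b$ is uniform on $\{0,1\}^d$.
Indeed, the average over $b_1,\ldots,b_k$ is a $k$th difference, and the law of large numbers applies to the other $b_i$.
By \eqref{eq:rate} with $Q=\binom dk$, this eigenvalue is $\mathcal O(d^{C-kr})$.
Thus, $G^{(k)}(u)=0$ for $k>C/(r-1)$.
\end{proof}

\section{Optimal Rates}\label{sec:rates}

We can now state the classification.
We exclude polynomials $G$, for which the rank of $A[G]$ is polynomial in $d$.

\begin{theorem}\label{thm:main}
Let $J\subseteq(0,\infty)$ be an open interval, and let $G=F(\sqrt\cdot)\colon J\to\R$ be continuous and not a polynomial.
\begin{enumerate}[itemsep=0pt]
\item[(i)] The rates $r^{\mathrm{lin}}(F,J)$, $r^{\mathrm{sp}}(F,J)$ and $r^{\mathrm{bit}}(F,J)$ all equal
\begin{equation}\label{eq:main}
r(F,J)\coloneqq\sup\Bigl(\{\tfrac12\}\cup\bigl\{r\in(\tfrac12,1]:G\text{ extends holomorphically to }U_r(J)\bigr\}\Bigr).
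\end{equation}
Algorithm~\ref{alg} attains every smaller rate on every compact $I\subset J$.
\item[(ii)] Let $I\subset J$ be compact.
If $G$ is real analytic near $I$, then some rate $r>1/2$ is attained on $I$ for all three errors.
If $G$ is not analytic at some point of $\inte I$, then no rate $r>1/2$ is attained on $I$ for any of them.
\item[(iii)] For $J=(0,\infty)$, we have $r(F,J)=R(\theta(F))$ with $\theta(F)$ from \eqref{eq:intro}.
\end{enumerate}
\end{theorem}
\begin{proof}
(i) By Proposition~\ref{prop:halving}, the rate $1/2$ is always attained for $e^{\mathrm{sp}}$.
If $G$ extends to $U_r(J)$, then \eqref{eq:nested} and Proposition~\ref{prop:cauchy} give $\|G\|_{r',I}<\infty$ for all $r'\in[1/2,r)$ and all compact $I\subset J$.
Hence, Proposition~\ref{prop:halving} yields $r^{\mathrm{sp}}(F,J)\ge r(F,J)$.

Conversely, let $r\in(1/2,1]$ and suppose that a rate $r'>r$ is attained on $I$ for $e^{\mathrm{lin}}$.
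Since $\sum_QQ^{-r'/r}<\infty$, the bound \eqref{eq:hyp} holds, and $G$ extends to $\inte\Omega_r(I)$ by Theorem~\ref{thm:converse}.
If this is true for all compact $I\subset J$, then $G$ extends to $U_r(J)$.
Together with Proposition~\ref{prop:one}, this shows $r^{\mathrm{lin}}(F,J)\le r(F,J)$.
Lemma~\ref{lem:compare} gives $\min\{r^{\mathrm{sp}},2\}\le r^{\mathrm{bit}}\le r^{\mathrm{lin}}$, so all rates agree.

(ii) By Proposition~\ref{prop:domains}(ii), the sets $\Omega_r(I)$ shrink to $I$ as $r\to1/2$.
Both claims now follow as in (i).

(iii) The function $G$ extends to $|\arg z|<\beta_r$ if and only if $\beta_r\le2\theta(F)$.
By Proposition~\ref{prop:sectors}(i), this means $r\le R(\theta(F))$.
\end{proof}

\subsection{Unrestricted Data}

The constants in Theorem~\ref{thm:main} depend on the range of distances.
To remove this dependence, we require the extension to be bounded.
Let $\theta_{\mathrm b}(F)$ be the supremum of all $\theta\in[0,\pi/4]$ such that $F$ has a bounded holomorphic extension to $|\arg s|<\theta$.

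\begin{theorem}\label{thm:uniform}
Let $F\in C([0,\infty))$ be nonzero with $|F(s)-F(0)|\le Cs^a$ and $|F(s)|\le Cs^{-a}$ for some $a>0$.
For each of the three errors, the supremum of the rates attained on $[0,\infty)$ is $R(\theta_{\mathrm b}(F))$.
Moreover, let $r<R(\theta_{\mathrm b}(F))$.
For all $d$, $Q$, sources and weights, there is a random vector $\hat w$ with at most $Q$ nonzero entries such that
\begin{equation}\label{eq:mse}
\sup_{y\in\R^d}\E\Bigl|\sum_{n=1}^NF(\|x_n-y\|)(\hat w_n-w_n)\Bigr|^2\le C_{F,r}\|w\|_1^2\,Q^{-2r}.
\end{equation}
\end{theorem}
We prove this in Appendix~\ref{app:uniform}.
The constant in \eqref{eq:mse} depends neither on the dimension nor on the data, and hence not on the bandwidth.

Table~\ref{tab} lists the angles for several kernels.
Six of the seven test functions from \cite{RHN} have rate $1$ on compact ranges of positive distances.
The bump function has rate $1/2$ as soon as the edge of its support lies inside the range, although it is infinitely differentiable.
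The kernels $(1+s^q)^{-1}$ with $q\ge4$ realize every rate in $(1/2,1]$.
The entire function $\e^{-s^4}$ has rate $1$ on compact ranges, but a rate between $0.85$ and $0.91$ on unrestricted data.

\begin{table}[t]
\centering\small
\begin{tabular}{lcc}
\toprule
Basis function $F(s)$ & $\theta(F)$ & $\theta_{\mathrm b}(F)$\\
\midrule
Gauss, Laplace, inverse multiquadric & $\pi/4$ & $\pi/4$\\
Thin plate spline, logarithm, multiquadric & $\pi/4$ & --\\
$\exp(-s^q)$ & $\pi/4$ & $\min\{\pi/4,\pi/(2q)\}$\\
$(1+s^q)^{-1}$ & $\min\{\pi/4,\pi/q\}$ & $\min\{\pi/4,\pi/q\}$\\
Bump, or any $F\neq0$ with compact support & $0$ & $0$\\
\bottomrule
\end{tabular}
\caption{Angles for common kernels, where $q>0$. The optimal rate is $R(\theta(F))$ on compact ranges of distances and $R(\theta_{\mathrm b}(F))$ on unrestricted data. Theorem~\ref{thm:uniform} does not apply to the unbounded kernels in the second row.}
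\label{tab}
\end{table}

\subsection{Consequences for Slicing}

The analysis in \cite{RHN} concerns the mean square error of \eqref{eq:slicing} at a single pair of points.
For this stronger notion of accuracy, analyticity is necessary for any algebraic rate.

\begin{corollary}\label{cor:slicing}
In the setting of Theorem~\ref{thm:main}, let $q>0$.
Suppose that for each compact $I\subset J$ there is $C$ with the following property.
For all $d$ and $Q$, some random kernel $\tilde k$ on $\R^d$ of rank at most $Q$ satisfies
\[
\E\,|\tilde k(x,y)-F(\|x-y\|)|^2\le Cd^CQ^{-2q}\qquad\text{whenever }\|x-y\|^2\in I.
\]
Then $q\le r(F,J)-1/2$. In particular, $G$ is real analytic on $J$ and $q\le1/2$.
\end{corollary}
\begin{proof}
For a fixed $I$-configuration, some realization of $\tilde k$ has squared Frobenius error at most $Cd^CQ^{-2q}NM$.
By the Eckart--Young theorem, this bounds $\sum_{j>Q}\sigma_j(A)^2\ge Q\sigma_{2Q}(A)^2$.
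Hence, the rate $q+1/2$ is attained on $I$ for $e^{\mathrm{lin}}$.
\end{proof}

The right side of \eqref{eq:slicing} has rank at most $2PK$.
For the bump function, no choice of $f$, of its regularization or of the directions therefore gives an error of order $d^C(PK)^{-q}$ with $q>0$ around the edge of the support.

\section{Conclusions}\label{sec:concl}

We identified how many coefficients a radial kernel sum needs in high dimensions.
Up to polynomial factors in the dimension, linear methods, weighted subsets and arbitrary encodings share one optimal rate, which is determined by the holomorphic extension of the kernel.
Smoothness alone, even of infinite order, gives no gain over subsampling.
Our lower bounds count coefficients or bits, not arithmetic operations, so they do not exclude that a long expansion can be evaluated quickly.
Finding a closed form for $R$, and the configurations that are extremal in \eqref{eq:R}, remains open.

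\appendix
\section{Additional Proofs}

For $0<a<b$, the \emph{two-point configuration} consists of $x_1=(0,0)$, $x_2=(\sqrt{b-a},0)$ and $y_j=x_j+(0,\sqrt a)$.
Its normalized matrix $A[G]/2$ has the singular values
\begin{equation}\label{eq:two}
|G(a)+G(b)|/2\qquad\text{and}\qquad|G(a)-G(b)|/2.
\end{equation}

\subsection{Proof of Proposition~\ref{prop:domains}}\label{app:domains}

\paragraph{Part (i)}
The function $h=h_{r,I}$ is positively homogeneous.
By Lemma~\ref{lem:norm}, it satisfies $\max_{u\in I}\re(\lambda u)\le h(\lambda)\le C_I|\lambda|$.
We claim that $h(\lambda_1+\lambda_2)\le h(\lambda_1)+h(\lambda_2)$.
If $\lambda_1,\lambda_2$ are linearly dependent over $\R$, this follows from homogeneity and $h(\lambda)+h(-\lambda)\ge0$.
Otherwise, choose $z$ with $\re(\lambda_jz)=h(\lambda_j)$ for $j=1,2$.
For a fixed configuration, $\lambda\mapsto\e^{-\lambda z}A[\e^{\lambda\,\cdot}]$ is entire of exponential type.
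Its norm $\|\cdot\|_{[r]}$ is at most one on the rays through $\lambda_1$ and $\lambda_2$.
By the Phragm\'en--Lindel\"of principle, the same holds on the convex cone between them.
Hence, $h(\lambda_1+\lambda_2)\le\re((\lambda_1+\lambda_2)z)$, which is the claim.

As a finite sublinear function, $h$ is the support function of the compact convex set $\Omega_r(I)$.
Symmetry, monotonicity and scaling are inherited from the norms.

\paragraph{Part (ii)}
By Lemma~\ref{lem:norm}(ii), we have $h_{1/2,I}(\lambda)=\max_{u\in I}\re(\lambda u)$, and $h_{r,I}(\lambda)$ is convex in $r$.

\paragraph{Part (iii)}
Let $I=[a,b]$ and $\lambda=\i\pi/(2(b-a))$.
Then \eqref{eq:two} gives $\|\e^{\lambda\,\cdot}\|_{r,I}\ge2^{r-1/2}>1$.
Thus, $\Omega_r(I)$ contains a non-real point, its conjugate and $I$.
The claim follows by convexity.
\qed

\subsection{Proof of Proposition~\ref{prop:sectors}}\label{app:sectors}

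Let $\mathcal A$ be the set of all $(\alpha,r)\in[0,\pi/2]\times[1/2,1]$ such that $\|g_\alpha\|_{r,I}\le1$ for every compact $I\subset(0,\infty)$.
It is closed, contains all pairs with $r=1/2$, and is preserved when $r$ decreases.
Hence, $R$ is well defined and upper semicontinuous.

\paragraph{Part (i)}
By Proposition~\ref{prop:domains}, the set $U_r((0,\infty))$ is an open convex cone that is symmetric about the real axis and contains $(0,\infty)$.
It lies in the right half-plane since $h_{r,I}(-1)\le0$.
So it is a sector with half-angle $\beta_r\in(0,\pi/2]$.
For $\alpha=\pi/2-2\theta$, the inequality $\beta_r\le2\theta$ means that $\re(-\e^{\i\alpha}z)\le0$ on this sector.
Equivalently, $h_{r,I}(-\e^{\i\alpha})\le0$ for all $I$.
By scaling, this holds if and only if $(\alpha,r)\in\mathcal A$.

\paragraph{Part (ii)}
For a fixed configuration, $z\mapsto D_aA[g_z]D_b$ is bounded and holomorphic on $0\le\re z\le\pi/2$.
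Changing $\im z$ only rescales the points.
The three lines theorem for Schatten norms \cite[Ch.~III, \S13]{GK} states that bounds by one in $S_{1/r_0}$ and $S_{1/r_1}$ on two vertical lines imply the bound one in $S_{1/r}$ between them, with $r$ interpolated linearly.
Hence, $\mathcal A$ is convex and $R$ is concave.
Being upper semicontinuous, $R$ is then continuous.

Inequality \eqref{eq:twopoint} follows from \eqref{eq:two} with $b=t$ and $a\to0$.
For $\theta=0$ and $t=\pi/2$, it forces $p\ge2$, so that $R(0)=1/2$.
For $p=1$, it forces $g_{\pi/2-2\theta}$ to be real, so that $R(\theta)<1$ for $\theta<\pi/4$.
Lemma~\ref{lem:norm}(iii) gives $R(\pi/4)=1$.
By concavity, $R$ is strictly increasing.

\paragraph{Part (iii)}
It remains to prove the lower bound.
It corresponds to the angle of contractivity of diffusion semigroups \cite{LP,Kr}, and we include the argument for our case.
Let $\alpha\in(0,\pi/2)$ and $q=2/(1-\cos\alpha)$.
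We show that entrywise multiplication by $A[g_\alpha]$ is a contraction on $S_q$.
By duality, it is then a contraction on $S_{q'}$ with $1/q'=(1+\cos\alpha)/2$.
Applying it to $ab^\top$ gives $(\alpha,1/q')\in\mathcal A$, as desired.

The multiplier is a product over the coordinates, so we may assume $d=1$.
After padding with zeros, we may also assume $N=M$.
Let $\delta B=D_yB-BD_x$.
The multiplier is the flow of $\dot B=-\e^{\i\alpha}\delta^2B$ at time one.
Write $B=UD_sV^*$ for a singular value decomposition, and let $B'=UD_tV^*$ with $t_j=s_j^{q-1}$.
Since $\delta$ is self-adjoint on $S_2$, the time derivative of $\|B\|_{S_q}^q$ equals $-q\re(\e^{\i\alpha}Z)$, where $Z=\operatorname{tr}((\delta B')^*\delta B)$.

Define Hermitian matrices $X,Y$ by $U^*D_yU=X+Y$ and $V^*D_xV=X-Y$.
Then
\[
(U^*(\delta B)V)_{jk}=X_{jk}(s_k-s_j)+Y_{jk}(s_k+s_j),
\]
and the same formula holds for $B'$ with $t$ in place of $s$.
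Put $a_{jk}=(t_k-t_j)(s_k+s_j)$ and $b_{jk}=(t_k+t_j)(s_k-s_j)$.
In $Z$, the coefficients of $|X_{jk}|^2$ and $|Y_{jk}|^2$ are nonnegative with product $a_{jk}b_{jk}$.
Since $a_{jk}$ and $b_{jk}$ are antisymmetric, the mixed terms sum to $\i\sum\im(\bar X_{jk}Y_{jk})(a_{jk}-b_{jk})$.
Therefore,
\[
\re Z\ge2\sum_{j,k}|X_{jk}Y_{jk}|\sqrt{a_{jk}b_{jk}},\qquad|\im Z|\le\sum_{j,k}|X_{jk}Y_{jk}|\,|a_{jk}-b_{jk}|.
\]
Terms with $s_j=s_k$ vanish in both sums.
For the others, $a_{jk}/b_{jk}=\tanh((q-1)v)/\tanh v$ with $v=\frac12|\log(s_k/s_j)|\in(0,\infty]$, and this ratio lies in $[1,q-1]$.
It follows that
\[
|\im Z|\le\frac{q-2}{2\sqrt{q-1}}\re Z=\cot(\alpha)\re Z.
\]
Thus, $\re(\e^{\i\alpha}Z)\ge0$, and the flow does not increase the norm.
\qed

\subsection{Proof of Theorem~\ref{thm:uniform}}\label{app:uniform}

\paragraph{Upper bound}
Rates up to $1/2$ follow from Proposition~\ref{prop:halving}.
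Let $1/2<r<R(\theta_{\mathrm b}(F))$.
By Proposition~\ref{prop:sectors}, there are angles $\beta_r<\phi<\phi'<2\theta_{\mathrm b}(F)$.
The function $H(z)=G(z)-G(0)\e^{-z}$ is bounded and holomorphic on $|\arg z|\le\phi'$.
On the positive axis, it satisfies $|H(u)|\le C\min\{u,1/u\}^{\gamma}$ for some $\gamma>0$.
The two functions
\[
\xi\mapsto H(\e^\xi)\exp\bigl(\pm\gamma(\xi+\i\xi^2/(2\phi'))\bigr)
\]
are bounded on both edges of the strip $0\le\im\xi\le\phi'$ and grow at most exponentially inside.
By the Phragm\'en--Lindel\"of principle, they are bounded.
Together with the symmetry of $H$, this gives
\[
|H(z)|\le C\min\{|z|,1/|z|\}^{\gamma(1-\phi/\phi')}\qquad\text{for }|\arg z|\le\phi.
\]
Hence, Cauchy's formula holds on the rays $\arg z=\pm\phi$.
With \eqref{eq:resolvent}, it yields for every compact $I\subset(0,\infty)$ that
\[
\|G\|_{r,I}\le|G(0)|+\frac1{\pi\sin(\phi-\beta_r)}\int_0^\infty|H(t\e^{\i\phi})|\,\frac{\mathrm dt}t<\infty.
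\]
This bound does not depend on $I$.
By continuity, it extends to configurations with vanishing distances.
Proposition~\ref{prop:halving} with $Y=\R^d$ now gives \eqref{eq:mse} and the rate $r$ for $e^{\mathrm{sp}}$.

\paragraph{Lower bound}
Let $r\in(1/2,1]$, and suppose that a rate above $r$ is attained on $[0,\infty)$ for $e^{\mathrm{lin}}$.
Then all dilates $G(t\,\cdot)$, $t>0$, satisfy \eqref{eq:hyp} on every compact $I\subset(0,\infty)$ with the same $L$ and $c$.
By Theorem~\ref{thm:converse}, the function $G$ extends holomorphically to $|\arg z|<\beta_r$.
For $\phi<\beta_r$, the arc $\{\e^{\i\psi}:|\psi|\le\phi\}$ lies in $\inte\Omega_r(I)$ for some $I$.
The same theorem bounds $G(t\e^{\i\psi})$ uniformly in $t>0$ and $|\psi|\le\phi$.
Hence, $\beta_r\le2\theta_{\mathrm b}(F)$, that is, $r\le R(\theta_{\mathrm b}(F))$.
Since $G$ is not a polynomial, Proposition~\ref{prop:one} excludes rates above one.
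Lemma~\ref{lem:compare} transfers both bounds to all three errors.
\qed

\end{document}
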